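\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{itemsep=2pt,topsep=4pt}
\newcommand{\Nor}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\top}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Dimension-independent spectral gaps for the NQU sampler\\ with inexactly learned posterior structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
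The NQU sampler of Wang, Jiang, Liu and Li is a gradient-free MCMC method that uses random walks in a learned subspace and prior-based proposals in its complement, the U block. Its spectral gap is known to be independent of the dimension when the negative log-likelihood has exactly the learned form, up to a bounded function. We remove this assumption. For a class of smooth, possibly multimodal likelihoods and for an arbitrary learned structure, we prove a quantitative dimension-independent bound on the gap. The bound holds when the squared step of the U update is below about $4/L$, where $L$ is the largest curvature in the learned subspace. This restriction is necessary. For linear problems we determine exactly when the gap is positive, and above a threshold of the same size it is zero for almost every learned subspace. We also show that, if the U update dilates the learned coordinates together with its own, both the threshold and the dependence on $L$ disappear, still at one likelihood evaluation per update. With curvature $\nu\le1$ left in U and $\nu L\ge2$, the optimally tuned original sampler can have a gap of order $1/(\nu L)$, up to a logarithm, while the gap of the dilated sampler is bounded below by a universal constant.
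\end{abstract}

\noindent\textbf{Keywords:} Markov chain Monte Carlo, spectral gap, Bayesian inverse problems, likelihood-informed subspace, Metropolis-within-Gibbs

\section{Introduction}\label{sec:intro}

A discretised Bayesian inverse problem may have thousands of unknowns, of which the data constrain only a few linear combinations. The preconditioned Crank--Nicolson (pCN) method \citep{cotter2013} tolerates the large dimension $d$, but the most tightly constrained, or stiffest, directions dictate its step size. Subspace samplers such as that of \citet{cui2016} therefore give these directions proposals of their own. The NQU sampler of \citet{wang2026} does so without gradients. From likelihood values it learns a subspace $\cS$, divided into non-Gaussian (N) and nearly quadratic (Q) directions, and it treats the complement as uninformative (U). It then moves by random walks in $\cS$, and by prior draws and pCN steps in U.

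The main mixing result of \citet[Proposition~3]{wang2026} concerns the \emph{exact class}, in which the negative log-likelihood $\Phi$ does not depend on U and is quadratic in Q with the learned coefficients. The posterior is then a product over the blocks, and the gap is the smallest of three weighted block gaps, none of which depends on $d$. A comparison argument extends this to bounded deviations of $\Phi$. However, a subspace estimated from finitely many evaluations is in general slightly rotated, weakly informed directions are left out of it, and the fitted coefficients have errors. All of these deviations are unbounded, and \citet[Section~3.2]{wang2026} leave their effect open.

Two lines of work come close to this question. The first gives dimension-independent gaps for pCN on the full space. \citet{hairer2014} assume a locally Lipschitz potential and a lower bound on the acceptance probability, \citet{andrieu2024} give an explicit bound for smooth convex potentials minimised at the origin, and \citet{kim2026} treat quasiconvex potentials. In these results the proposal contracts all coordinates, whereas the U update contracts only some, and this difference turns out to be decisive. The second line compares Metropolis-within-Gibbs samplers with exact Gibbs samplers through the smallest gap of the conditional updates \citep{qin2023,ascolani2024,secchi2025}. For the U update the infimum of the conditional gaps is zero already for a bivariate Gaussian posterior (Section~\ref{sec:sharp}), so this comparison gives no bound.

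In this paper we bound the gap of the unmodified NQU sampler for an arbitrary learned structure (Proposition~\ref{prop:main}). The bound does not involve $d$, and it returns to the exact-class value, up to a universal factor, as the dependence of $\Phi$ on U vanishes. It applies to smooth convex likelihoods and to multimodal ones such as the examples M1 and M2 of \citet{wang2026} (Proposition~\ref{prop:const}). It requires the pCN step to lie below a threshold set by the stiffness $L$, and it contains a term linear in $L$. We show that both features belong to the sampler and not to the proof (Proposition~\ref{prop:linear}). We also remove both, by a small change to the U update.

The proof follows \citet{andrieu2026} in transferring a functional inequality to a Markov chain through a smoothing kernel that the chain dominates. Our smoother is built from the rank of the proposed likelihood value, and it needs a lower bound on the acceptance probability only at states that are typical given the U coordinates. The remaining states are handled by conditioning on these coordinates, as in the two-scale method of \citet{grunewald2009}.

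\section{The NQU sampler and a dilated variant}\label{sec:method}

\subsection{Setting and assumptions}\label{sec:setup}

In coordinates that whiten the prior, the target is
\[
\pi(x)\ \propto\ \exp\{-\tfrac12|x|^2-\Phi(x)\},\qquad x\in\R^d .
\]
Let $\cS$ be any subspace of dimension $m=r+k<d$, with $r\ge0$ directions assigned to N and $k\ge1$ to Q. Using orthonormal bases of $\cS$ and $\cS^\perp$, write $x=(y,\rho)\in\R^m\times\R^{d-m}$, and let $\bar\pi$ be the marginal distribution of $\rho$. Unless indicated otherwise, $\E$, $\Var$ and $\Cov$ refer to $\pi$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm tr}$ for the sum of the singular values, and $\xi$ for a standard normal vector of the appropriate size. The letter $C$ without a subscript denotes a universal constant that may change from line to line.

\begin{description}[leftmargin=1.5em,style=nextline]
\item[B1 (curvature)] $\Phi$ is $C^2$, is bounded below and has a bounded Hessian. For some $L,\nu\ge0$ and all $x$, $\nabla_y^2\Phi\preceq LI_m$ and $\|\nabla_\rho^2\Phi\|_{\rm tr}\le\nu$.
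\item[B2 (coupling)] For some $J\ge0$, $\|\Cov(\nabla_\rho\Phi\mid\rho)\|\le J$ and $\|\nabla_y\nabla_\rho\Phi\|^2\le(1+L)J$ everywhere. For some $C_U\ge1$, $\bar\pi$ satisfies the logarithmic Sobolev inequality $\Ent(F^2)\le2C_U\,\E|\nabla F|^2$.
\item[B3 (radial growth)] For some centre $x_0=(y_0,0)$ and some $D_0\ge0$, $(x-x_0)\T\nabla\Phi(x)\ge-D_0$ for all $x$.
\end{description}
Here $\Ent(F^2)=\E[F^2\log F^2]-\E F^2\log\E F^2$. We call $L$ the \emph{stiffness} and $\nu$ the \emph{curvature left in U}. None of the constants is assumed to be small. For convex $\Phi$, B2 and B3 follow from B1 (Section~\ref{sec:const}). Put
\[
D=D_0+|y_0|^2,\qquad m_*=m+\nu+D,\qquad
\varepsilon=\max\{\nu,\,J,\,\E|\nabla_\rho\Phi|^2\},\qquad \beta=C_U\min\{1,C_U\varepsilon\}.
\]
The number $m_*$ plays the part of an effective dimension, and $\beta\le C_U$ measures how much $\Phi$ depends on $\rho$. In the exact class we may take $\beta=0$.

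\subsection{Sampling with the learned structure}\label{sec:sample}

As in \citet[Proposition~3]{wang2026}, all tuning parameters are frozen. The learned Q model then enters only through the proposal increments in $\cS$, which we describe by an invertible $m\times m$ matrix $R=[R_N,R_Q]$ whose blocks have $r$ and $k$ columns. In their notation $R_N=(W_N-W_QVB)\diag(\sigma_j)$ and $R_Q=\sqrt k\,W_QS$, expressed in a basis of $\cS$.

The (N) update proposes $y'=y+\xi R_Ne_j$ with $j$ uniform on $\{1,\dots,r\}$, and the (Q) update proposes $y'=y+k^{-1/2}R_Q\xi$. Both keep $\rho$ and accept with probability $\min\{1,\pi(x')/\pi(x)\}$. The (U) update keeps $y$ and proposes, with equal probabilities, a \emph{refresh} $\rho'=\xi$ or a \emph{pCN step} $\rho'=\vartheta\rho+b\xi$, where $b\in(0,1]$ and $\vartheta=\sqrt{1-b^2}$. It accepts with probability $\min\{1,e^{\Phi(x)-\Phi(x')}\}$. The three updates are selected with probabilities $(p_N,p_Q,p_U)=(0.4,0.3,0.3)$, or $(0,0.5,0.5)$ if $r=0$, and $P$ denotes the resulting kernel.

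For $b<1$ it is convenient to measure the step by $s=1/\vartheta-1$, which is about $b^2/2$ for small $b$ and satisfies
\begin{equation}\label{eq:s}
b^2\le2s,\qquad \log(1/\vartheta)\le s,\qquad \vartheta^2/b^2\le1/(2s).
\end{equation}

\subsection{The dilated update}\label{sec:dilate}

The \emph{dilated sampler} $P^*$ differs from $P$ only in the pCN step. Let $\Psi(x)=\Phi(x)+\tfrac12|y|^2$. Draw $\epsilon=\pm1$ with equal probabilities, propose
\begin{equation}\label{eq:dilate}
y'=y_0+\vartheta^{\epsilon}(y-y_0),\qquad \rho'=\vartheta\rho+b\xi ,
\end{equation}
and accept with probability $\min\{1,\vartheta^{\epsilon m}e^{\Psi(x)-\Psi(x')}\}$. This takes one evaluation of $\Phi$, uses no derivatives and is $\pi$-reversible (Appendix~\ref{app:prelim}). Scaling moves are a familiar device \citep{liu2000,goodman2010}. What matters here is that the factor equals the pCN contraction $\vartheta$, so that for $\epsilon=1$ the mean of the proposal lies on the segment from $x$ to $x_0$.

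\section{Theory}\label{sec:theory}

\subsection{Mixing outside the exact class}\label{sec:mix}

For a reversible kernel $K$, let $\cE_K(f)=\tfrac12\iint(f(x')-f(x))^2\pi(dx)K(x,dx')$ and $\gap(K)=\inf_f\cE_K(f)/\Var f$. Every $f\in L^2(\pi)$ has integrated autocorrelation time at most $2/\gap(K)$. Let $\gamma_\cS$ be the largest constant such that
\[
p_N\cE_N(f)+p_Q\cE_Q(f)\ \ge\ \gamma_\cS\,\E\Var(f\mid\rho)\qquad\text{for all }f\in L^2(\pi).
\]
Thus $\gamma_\cS\le2$ is the gap of the $m$-dimensional random walks at fixed $\rho$. In the exact class $\gamma_\cS=\min\{p_N\gamma_N,p_Q\gamma_Q\}$, with the block gaps $\gamma_N,\gamma_Q$ of \citet{wang2026}, and their result reads $\gap(P)=\min\{\gamma_\cS,p_U(1-\vartheta/2)\}$.

\begin{proposition}[arbitrary learned structure]\label{prop:main}
Assume B1--B3, and let
\[
\mathcal T(\alpha)=(1+\beta J)\Big(\frac1{\gamma_\cS}+\frac1\alpha\Big)+\frac{\beta}{\alpha^2s}.
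\]
\begin{enumerate}[label=(\roman*)]
\item If $sL<2$, then $1/\gap(P)\le C\,\mathcal T(\alpha)$ with $\alpha=\tfrac12\exp\{-5s(m_*+mL)/(2-sL)\}$. In particular, for $s=1/(m_*+mL)$,
\[
\gap(P)\ \ge\ \frac1C\min\Big\{\frac{\gamma_\cS}{1+\beta J},\ \frac1{\beta\,(m_*+mL)}\Big\}.
\]
\item For every $s>0$, $1/\gap(P^*)\le C\,\mathcal T(\alpha)$ with $\alpha=\tfrac12e^{-2sm_*}$. In particular, for $s=1/m_*$,
\[
\gap(P^*)\ \ge\ \frac1C\min\Big\{\frac{\gamma_\cS}{1+\beta J},\ \frac1{\beta\,m_*}\Big\}.
\]
This part does not use the inequalities in B1 and B2 that involve $L$.
\end{enumerate}
\end{proposition}

The proof is in Appendices~\ref{app:rank}--\ref{app:main}. The dimension $d$ appears in neither bound. For $\beta=0$ both displayed bounds equal $\gamma_\cS/C$, which is the exact-class value up to a universal factor. For the original sampler this order persists as long as $\beta(J+m_*+mL)$ is bounded. For the dilated sampler it suffices that $\beta(J+m_*)$ is bounded.

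\subsection{Bounds on the constants}\label{sec:const}

\begin{proposition}\label{prop:const}
Assume B1.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\|R\T(I_m+\nabla_y^2\Phi)R\|\le\Lambda$ everywhere and that, for every $\rho$, the conditional distribution of $R^{-1}y$ has Poincar\'e constant at most $C_\cS$. Then
\[
\gamma_\cS\ \ge\ \frac{\Lambda e^{-6\Lambda}}{C\,m\,(1+\Lambda C_\cS)} .
\]
\item Let $\Phi$ be convex and $\nu_1=\sup\|\nabla_\rho^2\Phi\|\le\nu$. Then B2 and B3 hold, for any $y_0$, with $C_U=1$, $J=\nu_1$ and $D_0=\Phi(x_0)-\inf\Phi$, and $\varepsilon\le2\nu m_*$. If $\kappa^{-1}I_m\preceq R\T(I_m+\nabla_y^2\Phi)R\preceq I_m$ everywhere, then, with the two particular steps of Proposition~\ref{prop:main},
\begin{align}
1/\gap(P)&\le C\big\{m\kappa(1+\nu_1)+\min(1,\nu m_*)\,(m_*+mL)\big\},\label{eq:cvx}\\
1/\gap(P^*)&\le C\big\{m\kappa(1+\nu_1)+\nu+D\big\}.\label{eq:cvxstar}
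\end{align}
\item Let $\Theta\ge1$, and let $\Phi$ be the sum of a convex function and a $\Theta$-Lipschitz function. Suppose that $\|\nabla^2\Phi\|_{\rm tr}\le\Theta$, that B3 holds with $D\le\Theta$, and that the singular values of $R$ lie in $[1/\Theta,\Theta]$. Then B2 holds. Moreover, $\gap(P)$ for $sL<2$, and $\gap(P^*)$ for every $s$, are bounded below by positive numbers that depend only on $\Theta$, $m$, $L$ and $s$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:const}. Part (ii) separates the errors of learning. Errors in the Q model enter through the condition number $\kappa$ after preconditioning, and errors in the subspace enter through $\nu$. If $\kappa$ and $\nu$ are bounded and $D=O(m)$, then \eqref{eq:cvxstar} gives a gap of order at least $1/m$, whatever $d$ and $L$ are. For bounded $r$, the original sampler has no better order even in the exact class, since there $\gamma_Q\le4/(ek)$ \citep[Proposition~3(iii)]{wang2026}.

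The stiffness is not hidden in $D$. Let $\Phi(x)=\tfrac12|G_\cS y+G_U\rho-z|^2$, with data $z=G_\cS y^\dagger+G_U\rho^\dagger+\eta$, and let $y_0$ minimise $\Psi(\cdot,0)$. Then
\[
D\le2\Psi(y_0,0)\le2\Psi(y^\dagger,0)=|G_U\rho^\dagger+\eta|^2+|y^\dagger|^2 ,
\]
which does not involve $G_\cS$. An error in $y_0$ adds to this bound its squared length measured in conditional standard deviations.

Part (iii) covers the examples M1 and M2 of \citet{wang2026}, with any number of uninformative coordinates appended and any learned subspace of dimension $m$. In both,
\[
\Phi=\Phi_c+5e^{-z_1^2}+\log(1+400z_2^2),
\]
where $\Phi_c\ge0$ is a convex quadratic and $z_1,z_2$ are linear functionals of $x$. The last two terms are Lipschitz with bounded Hessians. B3 holds with $x_0=0$ and $D_0=\Phi_c(0)+10/e$, because the three terms contribute at least $-\Phi_c(0)$, $-10/e$ and $0$ to $x\T\nabla\Phi$.

\subsection{Sharpness for linear problems}\label{sec:sharp}

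\begin{proposition}\label{prop:linear}
Let $\Phi(x)=\tfrac12|Gx-z|^2$ with $G=[G_\cS,G_U]\ne0$. Put $L=\|G_\cS\|^2$ and $K=(I+G_\cS G_\cS\T)^{-1}$.
\begin{enumerate}[label=(\roman*)]
\item For every $R$ and every $b\in(0,1]$, $\gap(P)>0$ if and only if
\[
v\T Kv\ \ge\ \tfrac12(1-\vartheta)|v|^2\qquad\text{for all }v\in\range(G_U).
\]
\item If $\range(G\T)\cap\cS=\{0\}$, then $\gap(P)>0$ if and only if $\vartheta\ge(L-1)/(L+1)$.
\item Let $m=k=1$ and $\Phi=\tfrac12(\sqrt L\,y+\sqrt\nu\,\rho_1)^2$, with $\nu\le1$ and $\nu L\ge2$. Then
\[
\frac1{C\,\nu L}\ \le\ \sup_{R,\,b}\ \gap(P)\ \le\ \frac{C\log(\nu L)}{\nu L},
\]
whereas $\gap(P^*)\ge1/C$ for $R=(1+L)^{-1/2}$, $y_0=0$ and $s=1/(1+\nu)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:linear}. The condition in (ii) says that no informed direction has been learned exactly. It holds for almost every $\cS$ when $m+\operatorname{rank}G\le d$. For $b<1$ the threshold in (ii) reads $s(L-1)\le2$, so the condition $sL<2$ of Proposition~\ref{prop:main}(i) is asymptotically sharp, including the constant 2. By (iii), the term $\nu L$ in \eqref{eq:cvx} is sharp up to a logarithm.

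It follows that the gap can be discontinuous at the exact class. Take the likelihood of (iii) with $L>1$ and $b=1$, the value that the tuning rule of \citet{wang2026} keeps when refreshes are often accepted. The gap is positive for $\nu=0$ and zero for every $\nu>0$. The obstruction lies far out along the valley in which $y$ compensates for $\rho_1$. There, contracting $\rho_1$ alone leaves the valley, whereas \eqref{eq:dilate} follows it. For small $\nu$ this region has very little posterior mass, so the result does not conflict with their experiments.

The same likelihood shows why conditional gaps cannot be used. Given $y$, the residual $\sqrt L\,y+\sqrt\nu\rho_1$ is $\sqrt L\,y/(1+\nu)$ up to a term that is bounded in probability. A pCN step multiplies this leading term by $1+(1-\vartheta)\nu>1$, and a refresh multiplies it by $1+\nu$. Hence, for every $b$, the conditional acceptance rate of (U), and with it the conditional gap, tends to zero as $|y|\to\infty$.

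\section{Conclusion}\label{sec:conclusion}

The NQU sampler keeps a dimension-independent spectral gap when its structure is learned with errors, provided that its pCN step lies below a threshold set by the stiffness. In generic linear problems the gap vanishes above the threshold, and below it the stiffness can still slow the chain. Dilating the learned coordinates in the U update removes both effects without further likelihood evaluations.

The results have limitations. They concern frozen tuning parameters and a Gaussian prior, and they require smoothness and B3, which the exact-class formula does not. Likelihoods of quartic growth, such as the curved example M3 of \citet{wang2026}, are excluded. The universal constants have not been optimised, and the constants in Proposition~\ref{prop:const}(iii) are far too pessimistic for numerical use. Finally, the bound for the dilated sampler is independent of the stiffness at a fixed curvature $\nu$ left in U, so a stiffer direction must still be learned more accurately.

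\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}\label{app:prelim}

Under B1, $e^{-\Phi}$ is bounded and $\nabla\Phi$ grows at most linearly. This justifies the differentiations under the integral sign and the integrations by parts below. We write $\gamma$ for the standard normal distribution of $\rho$.

\paragraph{Standard facts.}
We use the following from \citet[Chapters~4 and~5]{bakry2014}. A logarithmic Sobolev inequality with constant $C_U$ passes to marginals. It implies the Poincar\'e inequality $\Var F\le C_U\E|\nabla F|^2$ and, for 1-Lipschitz $F$, Herbst's bound $\Pr(F\ge\E F+t)\le e^{-t^2/(2C_U)}$. A density whose potential is $\lambda$-strongly convex satisfies it with constant $1/\lambda$. The Poincar\'e constant of a sum of independent vectors is at most the sum of their constants. Finally, for bounded $H$, the entropy inequality states that $\E[F^2H]\le\Ent(F^2)+\E F^2\log\E e^H$.

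\paragraph{Reversibility of the dilated step.}
We have $\pi(dx)\propto e^{-\Psi(x)}dy\,\gamma(d\rho)$. The law $\Gamma$ of $(\rho,\vartheta\rho+b\xi)$ for $\rho\sim\gamma$ is symmetric. Since $dy'=\vartheta^{\epsilon m}dy$, the measure of the accepted moves with sign $\epsilon$ is proportional to
\[
\min\{e^{-\Psi(x)}dy,\ e^{-\Psi(x')}dy'\}\,\Gamma(d\rho,d\rho').
\]
Exchanging $x$ and $x'$ gives the same measure for the sign $-\epsilon$, which proves detailed balance.

\subsection{Smoothing by ranks}\label{app:rank}

By the \emph{forward move} we mean the pCN step for $P$, and the step \eqref{eq:dilate} with $\epsilon=1$ for $P^*$. In both cases the proposal is $x'=(y',\vartheta\rho+b\xi)$, where $y'$ is a function of $y$. It is accepted with probability $\min\{1,e^{\ell(x)-\Phi(x')}\}$ for a function $\ell$ of the current state. Let $A(x)$ be the probability that the forward move from $x$ is accepted, and let
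\[
e_f(x)=\E\big[(f(x')-f(x))^2\,\one\{\text{accepted}\}\bigm|x\big].
\]

\begin{lemma}\label{lem:rank}
Let $\alpha\in(0,1]$ and let $f$ be bounded and measurable. There is a bounded measurable function $Tf$, continuously differentiable in $\rho$ with bounded $\nabla_\rho Tf$, such that at every $x$ with $A(x)\ge\alpha$,
\[
(Tf-f)^2\le\frac2\alpha\,e_f,\qquad |\nabla_\rho Tf|^2\le\frac{25\,\vartheta^2}{\alpha^2b^2}\,e_f .
\]
\end{lemma}

\begin{proof}
Fix $y$. All expectations in this proof are conditional on $x$. Let $E$ be an independent standard exponential variable and $W=\Phi(x')-E$. We realise acceptance as the event $\{W\le\ell(x)\}$. The distribution function $H_\rho$ of $W$ is continuous, so the rank $U=H_\rho(W)$ is uniform on $(0,1)$. Differentiating the density of $\Nor(\vartheta\rho,b^2I)$ and applying the Cauchy--Schwarz inequality in each direction gives
\begin{equation}\label{eq:H}
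\nabla_\rho H_\rho(w)=\frac\vartheta b\,\E[\xi\,\one\{W\le w\}],\qquad |\nabla_\rho H_\rho(w)|\le\frac\vartheta b\,H_\rho(w)^{1/2}.
\end{equation}
Let $h(t)=3\alpha^{-3}(\alpha-t)_+^2$. This is a $C^1$ probability density on $[0,1]$ with
\[
h\le\frac3\alpha,\qquad \int_0^1h^2\,dt=\frac9{5\alpha},\qquad \int_0^1t\,h'(t)^2\,dt=\frac3{\alpha^2}.
\]
Define $Tf(x)=\E[f(x')h(U)]$, so that $T1=1$. When $Tf$ is written as an integral over $(\rho',E)$, it depends on $\rho$ only through the Gaussian density of $\rho'$ and through $H_\rho$. By dominated convergence it is $C^1$ in $\rho$, with
\[
\nabla_\rho Tf=\E[f(x')Z],\qquad Z=\frac\vartheta b\,h(U)\,\xi+h'(U)\,(\nabla_\rho H_\rho)(W).
\]
Taking $f=1$ gives $\E Z=0$. By \eqref{eq:H}, for every unit vector $v$,
\[
\big(\E(v\T Z)^2\big)^{1/2}\le\frac\vartheta b\Big(\frac3\alpha+\frac{\sqrt3}\alpha\Big)\le\frac{5\vartheta}{\alpha b}.
\]
Now suppose that $A(x)=H_\rho(\ell(x))\ge\alpha$. Both $h(U)$ and $Z$ vanish unless $U<\alpha$, and $U<\alpha$ implies $W<\ell(x)$, hence acceptance. The two bounds follow by applying the Cauchy--Schwarz inequality to $Tf-f=\E[(f(x')-f(x))h(U)]$ and to $v\T\nabla_\rho Tf=\E[(f(x')-f(x))\,v\T Z]$.
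\end{proof}

\subsection{The contribution of the refresh}\label{app:refresh}

Let $\cE_0$ be the Dirichlet form of the Metropolis kernel that always proposes a refresh. The next lemma uses the refresh on a large set and the logarithmic Sobolev inequality outside it. A local comparison is similarly combined with control of the tails, through a drift condition, in \citet{kim2026}.

\begin{lemma}\label{lem:refresh}
Under B1 and B2, every bounded $C^1$ function $F$ of $\rho$ satisfies
\[
\Var F\le8e^2\,\cE_0(F)+512\,\beta\,\E|\nabla F|^2 .
\]
\end{lemma}

\begin{proof}
Put $\delta=C_U\varepsilon$. If $\delta>1/256$, then $C_U\le256\beta$ and the Poincar\'e inequality suffices. If $\delta=0$, then $\Phi$ does not depend on $\rho$ and $\cE_0(F)=\Var F$. So let $0<\delta\le1/256$, in which case $\beta=C_U\delta$ and $\varepsilon\le\delta$.

Write $\pi(dx)=e^{-\bar\Phi(\rho)}\psi_\rho(y)^2\,dy\,\gamma(d\rho)$, where $\psi_\rho$ is the square root of the conditional density of $y$. Then
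\begin{equation}\label{eq:marg}
\nabla\bar\Phi=\E[\nabla_\rho\Phi\mid\rho],\qquad
\nabla^2\bar\Phi=\E[\nabla_\rho^2\Phi\mid\rho]-\Cov(\nabla_\rho\Phi\mid\rho),\qquad
\nabla_\rho\psi_\rho=\tfrac12(\nabla\bar\Phi-\nabla_\rho\Phi)\psi_\rho .
\end{equation}
Hence $\E|\nabla\bar\Phi|^2\le\varepsilon$ and $\|\nabla^2\bar\Phi\|\le2\varepsilon$, and $\rho\mapsto\psi_\rho$ is $\tfrac12\sqrt\varepsilon$-Lipschitz into $L^2(dy)$. The logarithmic Sobolev inequality for $\gamma$, applied to $e^{-\bar\Phi/2}$, gives $-\E\bar\Phi\le\varepsilon/2$. Let $\bar\psi=\int\psi_\rho\,\bar\pi(d\rho)$. The Poincar\'e inequality for $\bar\pi$ gives $\Var\bar\Phi\le\delta$. Applied to $\psi_\rho(y)$ for each $y$ and integrated over $y$, it gives $\E\|\psi_\rho-\bar\psi\|_2^2\le\delta/4$. By Markov's inequality, the closed set
\[
B_0=\big\{\rho:\ |\nabla\bar\Phi|\le3\sqrt\varepsilon,\ \ \bar\Phi\ge-1,\ \ \|\psi_\rho-\bar\psi\|_2\le\tfrac18\big\}
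\]
satisfies $\bar\pi(B_0^c)\le\tfrac19+4\delta+16\delta<\tfrac12$.

Let $B$ be the set of points within distance $t_0=1/(4\sqrt\varepsilon)$ of $B_0$. On $B$ we have $\bar\Phi\ge-1-\tfrac34-\tfrac1{16}\ge-2$ and $\|\psi_\rho-\bar\psi\|_2\le\tfrac14$. So for $\rho,\rho'\in B$,
\[
\int\min\{\psi_\rho^2,\psi_{\rho'}^2\}\,dy\ge1-\|\psi_\rho-\psi_{\rho'}\|_2\ge\tfrac12,\qquad
\min\{e^{-\bar\Phi(\rho)},e^{-\bar\Phi(\rho')}\}\ge e^{-2}e^{-\bar\Phi(\rho)-\bar\Phi(\rho')}.
\]
With $F_0=F-\E[F\mid B]$, it follows that
\begin{align}
\cE_0(F)&=\frac12\iiint(F(\rho)-F(\rho'))^2\min\{e^{-\bar\Phi(\rho)}\psi_\rho^2,\,e^{-\bar\Phi(\rho')}\psi_{\rho'}^2\}\,dy\,\gamma(d\rho)\gamma(d\rho')\notag\\
&\ge\frac{e^{-2}}2\,\bar\pi(B)\,\E[F_0^2\one_B]\ \ge\ \frac{e^{-2}}4\,\E[F_0^2\one_B].\label{eq:bulk}
\end{align}

The distance to $B_0$ is 1-Lipschitz and vanishes with probability at least $\tfrac12$. Its mean is therefore at most its standard deviation, and hence at most $\sqrt{C_U}\le t_0/2$. Herbst's bound gives $\bar\pi(B^c)\le e^{-a}$ with $a=t_0^2/(8C_U)=1/(128\delta)\ge2$. The entropy inequality with $H=a\one_{B^c}$ yields
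\[
a\,\E[F_0^2\one_{B^c}]\le2C_U\E|\nabla F|^2+(\log2)\,\E F_0^2 .
\]
Thus $\E F_0^2\le\E[F_0^2\one_B]+256\beta\,\E|\nabla F|^2+\tfrac12\E F_0^2$. The claim follows from \eqref{eq:bulk} and $\Var F\le\E F_0^2$.
\end{proof}

\subsection{From acceptance at typical states to a gap}\label{app:crit}

Let $g(x)=y+\nabla_y\Phi(x)$ and $\cG=\{x:|g(x)|^2\le9m(1+L)\}$.

\begin{lemma}\label{lem:crit}
Assume B1 and B2. Consider $P$ with $b\in(0,1]$, or $P^*$ with $b\in(0,1)$. If $A\ge\alpha>0$ on $\cG$, then the reciprocal of the gap is at most
\[
C\Big\{(1+\beta J)\Big(\frac1{\gamma_\cS}+\frac1\alpha\Big)+\frac{\beta\vartheta^2}{\alpha^2b^2}\Big\}.
\]
If $A\ge\alpha$ everywhere, the inequalities involving $L$ are not needed.
\end{lemma}

\begin{proof}
Let $\cE$ be the Dirichlet form of the sampler. By density it suffices to consider bounded $f$. A refresh is selected with probability at least $0.15$, and the forward move with probability at least $0.075$. Hence
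\begin{equation}\label{eq:parts}
\E\Var(f\mid\rho)\le\cE(f)/\gamma_\cS,\qquad \cE_0(f)\le7\,\cE(f),\qquad \E e_f\le27\,\cE(f).
\end{equation}

\emph{A cutoff.} Integration by parts in $y$ gives $\E[|g|^2\mid\rho]=\E[m+\tr\nabla_y^2\Phi\mid\rho]\le m(1+L)$. Take a $C^1$ function $\chi$ with values in $[0,1]$ and $|\chi'|\le1$ that equals 1 on $[0,\frac32]$ and 0 on $[3,\infty)$. Set $\omega=\chi(|g|/\sqrt{m(1+L)})$. Then $\omega$ and $\nabla_\rho\omega$ vanish outside $\cG$, and Markov's inequality and B2 give
\[
\E[\omega\mid\rho]\ge1-\tfrac49\ge\tfrac12,\qquad |\nabla_\rho\omega|^2\le J .
\]
If $A\ge\alpha$ everywhere, take $\omega=1$ and replace $\cG$ by $\R^d$. The constant $L$ is used nowhere else in this proof, nor in Lemmas~\ref{lem:rank} and~\ref{lem:refresh}.

\emph{A smooth function of $\rho$ close to $f$.} With $Tf$ from Lemma~\ref{lem:rank}, define
\[
F(\rho)=\frac{\E[\omega\,Tf\mid\rho]}{\E[\omega\mid\rho]},\qquad \bar f(\rho)=\E[f\mid\rho],\qquad q(\rho)=2\Var(f\mid\rho)+\frac4\alpha\E[e_f\mid\rho].
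\]
The function $F$ is bounded and $C^1$. Lemma~\ref{lem:rank} gives $\E[\one_\cG(Tf-\bar f)^2\mid\rho]\le q$. Jensen's inequality for the weight $\omega$ then gives $(F-\bar f)^2\le2q$. Therefore
\begin{equation}\label{eq:close}
\E[\one_\cG(Tf-F)^2\mid\rho]\le6q,\qquad \E(f-F)^2=\E\Var(f\mid\rho)+\E(\bar f-F)^2\le3\,\E q .
\end{equation}

\emph{Its gradient.} Differentiating the identity $\E[\omega(Tf-F)\mid\rho]=0$ and using \eqref{eq:marg}, we obtain
\[
\E[\omega\mid\rho]\,\nabla F=\E[\omega\nabla_\rho Tf\mid\rho]+\E[(Tf-F)\,Y\mid\rho],\qquad Y=\nabla_\rho\omega+\omega(\nabla\bar\Phi-\nabla_\rho\Phi).
\]
The vector $Y$ vanishes outside $\cG$, and $\E[(v\T Y)^2\mid\rho]\le4J$ for every unit vector $v$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:rank} and \eqref{eq:close},
\begin{equation}\label{eq:grad}
|\nabla F|^2\le\frac{200\,\vartheta^2}{\alpha^2b^2}\,\E[e_f\mid\rho]+192\,Jq .
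\end{equation}

\emph{Conclusion.} We have $\Var f\le2\E(f-F)^2+2\Var F$ and $\cE_0(F)\le2\cE_0(f)+4\E(f-F)^2$. Lemma~\ref{lem:refresh}, \eqref{eq:close} and \eqref{eq:grad} now give
\[
\Var f\le C\Big\{\cE_0(f)+(1+\beta J)\,\E q+\frac{\beta\vartheta^2}{\alpha^2b^2}\,\E e_f\Big\},
\]
and \eqref{eq:parts} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

By Lemma~\ref{lem:crit} and \eqref{eq:s}, it suffices to show that $A\ge\alpha$ on $\cG$ in case (i), and everywhere in case (ii). The displayed bounds then follow, because $\alpha\ge e^{-5}/2$ for the stated steps and $\gamma_\cS\le2$.

\paragraph{The noise in the proposal.}
For any point $\bar x$, let $\phi(\xi)=\Phi(\bar x+(0,b\xi))-\Phi(\bar x)$. With expectations over $\xi$, we claim that
\begin{equation}\label{eq:noise}
\E\,e^{-\phi(\xi)_+}\ge\tfrac12e^{-b^2\nu}\ge\tfrac12e^{-2s\nu}.
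\end{equation}
The even part $\phi_e(\xi)=\tfrac12(\phi(\xi)+\phi(-\xi))$ satisfies $\phi_e(0)=0$ and $\|\nabla^2\phi_e\|_{\rm tr}\le b^2\nu$. The heat equation gives
\[
\E\phi_e=\tfrac12\int_0^1\E\tr\nabla^2\phi_e(\sqrt t\,\xi)\,dt\le\tfrac12b^2\nu .
\]
The gradient $\nabla\phi_e$ is odd and so has mean zero. Two applications of the Gaussian Poincar\'e inequality give $\Var\phi_e\le\E\|\nabla^2\phi_e\|_F^2\le b^4\nu^2$. Hence $\E(\phi_e)_+\le(\E\phi_e)_++\tfrac12\E|\phi_e-\E\phi_e|\le b^2\nu$. One of $\phi(\xi)$ and $\phi(-\xi)$ is at most $\phi_e(\xi)$, so $\E e^{-\phi_+}\ge\tfrac12\E e^{-(\phi_e)_+}$. Jensen's inequality gives \eqref{eq:noise}.

\paragraph{Part (i).}
Integrating B3 along a ray gives, for every point $\hat x$,
\begin{equation}\label{eq:ray}
\Phi(x_0+\vartheta(\hat x-x_0))\le\Phi(\hat x)+D_0\log(1/\vartheta)\le\Phi(\hat x)+sD_0 .
\end{equation}
Take $\hat x=(y+s(y-y_0),\rho)$, for which the argument on the left is $(y,\vartheta\rho)$. By B1 and the identity $\nabla_y\Phi(x)=(g-y_0)-(y-y_0)$,
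\[
\Phi(\hat x)-\Phi(x)\le s\Big\{(y-y_0)\T(g-y_0)-\Big(1-\frac{sL}2\Big)|y-y_0|^2\Big\}\le\frac{s\,|g-y_0|^2}{4-2sL}.
\]
The last step maximises over $y-y_0$, and it is here that $sL<2$ is used. On $\cG$ we have $|g-y_0|^2\le10\{m(1+L)+|y_0|^2\}$. Combining these bounds with \eqref{eq:noise} at $\bar x=(y,\vartheta\rho)$ gives, for $x\in\cG$,
\[
A(x)\ge\frac12\exp\Big\{-2s\nu-sD_0-\frac{5s\{m(1+L)+|y_0|^2\}}{2-sL}\Big\}\ge\frac12\exp\Big\{-\frac{5s(m_*+mL)}{2-sL}\Big\}.
\]

\paragraph{Part (ii).}
Since $(y-y_0)\T y\ge-|y_0|^2/4$, B3 gives $(x-x_0)\T\nabla\Psi\ge-D$. As in \eqref{eq:ray}, the proposal mean $\bar x=x_0+\vartheta(x-x_0)$ satisfies $\Psi(\bar x)\le\Psi(x)+sD$. The logarithm of the acceptance ratio is therefore
\[
m\log\vartheta+\Psi(x)-\Psi(\bar x)-\phi(\xi)\ \ge\ -s(m+D)-\phi(\xi).
\]
By \eqref{eq:noise}, $A(x)\ge\tfrac12e^{-s(m+D+2\nu)}\ge\tfrac12e^{-2sm_*}$ for every $x$. \qed

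\subsection{Proof of Proposition~\ref{prop:const}}\label{app:const}

We use three published results. In the first two, the distribution has a $C^2$ potential on $\R^p$ whose Hessian lies between $\lambda I$ and $\lambda'I$, with $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item For any partition of the coordinates $u$ into blocks, $\Var f\le(\lambda'/\lambda)\sum_i\E\Var(f\mid u_{-i})$, where $u_{-i}$ omits block $i$ \citep[Corollary~3.7]{ascolani2024}.
\item Random-walk Metropolis with $\Nor(0,\sigma^2I_p)$ increments has gap at least $10^{-4}\lambda\sigma^2e^{-2\lambda'p\sigma^2}$ \citep[Theorem~1]{andrieu2024}.
\item If a potential is the sum of a 1-strongly convex function and a $\Theta$-Lipschitz function, then the distribution is the image of the standard normal distribution under an $e^{\Theta^2/2+2\Theta}$-Lipschitz map \citep[Theorem~1.4]{brigati2024}. It therefore has logarithmic Sobolev constant at most $e^{\Theta^2+4\Theta}$.
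\end{enumerate}

(i) We reduce to (a) and (b) by a Gaussian localisation, in the manner of \citet{chen2022}. Fix $\rho$ and let $u=R^{-1}y$ have the conditional density $\mu$. In this part, expectations are conditional on $\rho$. In the coordinates $u$, (N) adds $\Nor(0,1)$ to one of the first $r$ coordinates, and (Q) adds $\Nor(0,I_k/k)$ to the last $k$. For a density $\mu'$, let $\mathcal D_{\mu'}(f)$ be $p_N\cE_N(f)+p_Q\cE_Q(f)$ computed with these proposals and the target $\mu'$.

Let $\tilde u=u+(2\Lambda)^{-1/2}\xi$. The density of $u$ given $\tilde u$ is $\mu_{\tilde u}(u)\propto\mu(u)e^{-\Lambda|u-\tilde u|^2}$. The Hessian of its potential lies between $\Lambda I$ and $3\Lambda I$, and the same holds for its conditional distributions. Applying (a) to $\mu_{\tilde u}$ and (b) to each of the $r+1$ blocks gives
\[
\mathcal D_{\mu_{\tilde u}}(f)\ge\frac{\Lambda e^{-6\Lambda}}{Cm}\,\Var(f\mid\tilde u).
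\]
The form $\mathcal D_{\mu'}$ depends on $\mu'$ only through the weight $\min\{\mu'(u),\mu'(u')\}$, which is concave in $\mu'$. Since the average of $\mu_{\tilde u}$ is $\mu$, we get $\E\mathcal D_{\mu_{\tilde u}}(f)\le\mathcal D_\mu(f)$.

For bounded $f$ we have $\nabla\E[f\mid\tilde u]=2\Lambda\Cov(f,u\mid\tilde u)$. Since $\Cov(u\mid\tilde u)\preceq\Lambda^{-1}I$, it follows that $|\nabla\E[f\mid\tilde u]|^2\le4\Lambda\Var(f\mid\tilde u)$. The distribution of $\tilde u$ has Poincar\'e constant at most $C_\cS+1/(2\Lambda)$. Hence
\[
\Var_\mu f=\E\Var(f\mid\tilde u)+\Var\E[f\mid\tilde u]\le(3+4\Lambda C_\cS)\,\E\Var(f\mid\tilde u).
\]
Combining these bounds and integrating over $\rho$ proves (i).

(ii) The potential of $\pi$ is 1-strongly convex, so we may take $C_U=1$. By Pr\'ekopa's theorem, marginals of log-concave functions are log-concave, so $\bar\Phi$ is convex. Then \eqref{eq:marg} gives $\Cov(\nabla_\rho\Phi\mid\rho)\preceq\nu_1I$. Since $\nabla^2\Phi\succeq0$, also $\|\nabla_y\nabla_\rho\Phi\|^2\le L\nu_1$. This proves B2, and B3 follows from $(x-x_0)\T\nabla\Phi(x)\ge\Phi(x)-\Phi(x_0)$.

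Taking expectations in this inequality and integrating by parts in $y$ and in $\rho$, we obtain
\[
\E\Phi-\Phi(x_0)\le m-\E[(y-y_0)\T y]+\E\tr\nabla_\rho^2\Phi-\E|\nabla_\rho\Phi|^2\le m+\tfrac14|y_0|^2+\nu .
\]
So $\E\Phi-\inf\Phi\le m_*$. Minimising the quadratic upper bound on $\Phi(y,\cdot)$ that follows from $\nabla_\rho^2\Phi\preceq\nu I$ gives $|\nabla_\rho\Phi|^2\le2\nu(\Phi-\inf\Phi)$. Hence $\varepsilon\le2\nu m_*$ and $\beta\le\min\{1,2\nu m_*\}$. Finally, (i) with $\Lambda=1$ and $C_\cS=\kappa$ gives $1/\gamma_\cS\le Cm\kappa$, and Proposition~\ref{prop:main} gives \eqref{eq:cvx} and \eqref{eq:cvxstar}.

(iii) By (c), $\pi$ and every conditional distribution of $y$ given $\rho$ have logarithmic Sobolev constant at most $C_U=e^{\Theta^2+4\Theta}$. We have $\|\nabla_y\nabla_\rho\Phi\|\le\Theta$, so the conditional Poincar\'e inequality shows that B2 holds with $J=C_U\Theta^2$. We may take $\nu=\Theta$, and (i) applies with $\Lambda=\Theta^2(1+\Theta)$ and $C_\cS=\Theta^2C_U$. Since $\beta\le C_U$ and $m_*\le m+2\Theta$, Proposition~\ref{prop:main} gives the claim. \qed

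\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

Put $t=1-\vartheta\in(0,1]$, $v=G_U\rho$ and $w=Gx-z$. Then $g=y+G_\cS\T w$, and multiplying by $G_\cS$ gives
\begin{equation}\label{eq:w}
w=Kv+w_0,\qquad w_0=K(G_\cS g-z).
\end{equation}
Under $\pi$, $g\sim\Nor(0,I+G_\cS\T G_\cS)$ independently of $\rho$. A pCN step adds $-tv+bG_U\xi$ to $w$, and so changes $\Phi$ by
\begin{equation}\label{eq:Delta}
\Delta=-t\,v\T\big(K-\tfrac t2I\big)v+b\,v\T(K-tI)G_U\xi-t\,v\T w_0+b\,w_0\T G_U\xi+\tfrac12b^2|G_U\xi|^2 .
\end{equation}
The refresh is the case $t=b=1$.

\paragraph{Part (i), necessity.}
Suppose that $v_0=G_U\rho_0$ satisfies $v_0\T(K-\frac t2I)v_0<0$. The same then holds with $t$ replaced by 1. For $j\ge1$, let $B_j$ be the unit ball about $j\rho_0$. By \eqref{eq:Delta} there are $c_1,c_2>0$ such that, for both proposals and all $\rho\in B_j$,
\[
\Delta\ge c_1j^2-c_2\,j\,(1+|g|+|\xi|)^2 .
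\]
The law of $(g,\xi)$ given $\rho$ does not depend on $\rho$. Hence the acceptance probability $a_j$ of (U), given $\rho\in B_j$, tends to zero. Only (U) changes $\rho$, so $f=\one_{B_j}(\rho)$ has $\cE_P(f)\le a_j\bar\pi(B_j)$. Since $\Var f=\bar\pi(B_j)(1-\bar\pi(B_j))$ and $\bar\pi(B_j)\to0$, the gap is zero.

\paragraph{Part (i), sufficiency.}
By Proposition~\ref{prop:const}, B2 holds and $\gamma_\cS>0$. By Lemma~\ref{lem:crit} it suffices to show that $\inf_\cG A>0$. Suppose instead that $A(x_j)\to0$ for some $x_j\in\cG$, and let $v_j$ and $\Delta_j$ be the corresponding quantities. Note that $w_0$ is bounded on $\cG$. After passing to a subsequence, one of the following holds.

If $v_j$ is bounded, then $\Delta_j\le c_3(1+|\xi|^2)$ for a constant $c_3$, which contradicts $A(x_j)\to0$.

Otherwise $|v_j|\to\infty$ and $v_j/|v_j|\to n$, a unit vector in $\range(G_U)$. If $n\T(K-\frac t2I)n>0$, then $\Delta_j\to-\infty$ for every $\xi$, again a contradiction. If $n\T(K-\frac t2I)n=0$, then $G_U\T(K-\frac t2I)n=0$, because the quadratic form is nonnegative on $\range(G_U)$. Thus $G_U\T(K-tI)n=-\frac t2G_U\T n$, and $G_U\T n\ne0$. The first term of \eqref{eq:Delta} is nonpositive, so
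\[
\limsup_j\ \Delta_j/|v_j|\le c_4-\tfrac12bt\,(G_U\T n)\T\xi
\]
for a constant $c_4$. The right side is negative with positive probability. Fatou's lemma gives $\liminf_jA(x_j)>0$, a contradiction.

\paragraph{Part (ii).}
The assumption says that $G_U\T v=0$ implies $G\T v=0$, that is, $\range(G_U)=\range(G)$. This space is nonzero and contains $\range(G_\cS)$, so the minimum of $v\T Kv$ over its unit vectors is $1/(1+L)$. The condition in (i) becomes $1-\vartheta\le2/(1+L)$.

\paragraph{Part (iii).}
The two lower bounds are \eqref{eq:cvx} and \eqref{eq:cvxstar} with $R=(1+L)^{-1/2}$, $\kappa=1$, $D=0$ and $m_*=1+\nu$.

For the upper bound we may assume that $\nu L$, and hence $L$, exceeds a large universal constant, since every gap is at most 2. By (ii) we may also assume that $t\le2/L$, and then $b^2\le4/L$. Let
\[
M^2=200\log(\nu L),\qquad a=M/\sqrt\nu,\qquad f=e^{a\rho_1/2}.
\]
Because $\nu L$ is large, $a^2+1\le L$. Under $\pi$, $\rho_1\sim\Nor(0,\sigma^2)$ with $\sigma^2=(1+\nu/(1+L))^{-1}\in[0.95,1]$. Hence
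\[
\Var f=(1-e^{-a^2\sigma^2/4})\,\E f^2\ge\tfrac12\E f^2 .
\]
Under the tilted distribution $\tilde\pi=f^2\pi/\E f^2$ we have $\rho_1\sim\Nor(a\sigma^2,\sigma^2)$, and the law of $y$ given $\rho$ is unchanged. The (Q) update does not contribute to $\cE_P(f)$.

For the pCN step, use $(f-f')^2\le\tfrac12(f^2+f'^2)(\log f-\log f')^2$, where $f'=f(x')$. By reversibility, the Dirichlet form of this step is at most
\[
\frac{a^2}8\,\E\big[f^2(\rho_1'-\rho_1)^2\big]\le\frac{a^2}8\big\{t^2(a^2+1)+b^2\big\}\,\E f^2\le\frac{a^2}L\,\E f^2 .
\]

For the refresh, use $(f-f')^2\le f^2+f'^2$. By reversibility, $\cE_0(f)/\E f^2$ is at most the probability of accepting a refresh from $x\sim\tilde\pi$. By \eqref{eq:w}, there are independent standard normal variables $Z_1,Z_2,Z_3$ such that
\[
\rho_1=a\sigma^2+\sigma Z_1,\qquad w=\frac{\sqrt\nu\,\rho_1}{1+L}+\Big(\frac L{1+L}\Big)^{1/2}Z_2,\qquad w'=w+\sqrt\nu\,(Z_3-\rho_1),
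\]
where $w'$ is the proposed residual. If $|Z_i|\le M/10$ for all $i$, then $\sqrt\nu\rho_1\in[0.85M,1.1M]$, $|w|\le0.2M$ and $|w'|\ge0.5M$. In that case $\Delta=\tfrac12(w'^2-w^2)\ge M^2/10$. The acceptance probability is therefore at most $e^{-M^2/10}+6e^{-M^2/200}\le7/(\nu L)$. Altogether,
\[
\gap(P)\le\frac{\cE_P(f)}{\Var f}\le2\Big(\frac{a^2}L+\frac7{\nu L}\Big)\le\frac{C\log(\nu L)}{\nu L}.
\]
This completes the proof. \qed

\end{document}
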